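# ACCELERATED SVRG IS NEARLY EPOCH-OPTIMAL FOR LARGE-SAMPLE LOGISTIC REGRESSION, EVEN WITH POLYNOMIAL MEMORY AND RANDOM RESHUFFLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-point stepsize is one of many devices for supplying curvature information to the stochastic variance reduced gradient (SVRG) method. We ask how many epochs any such device can save on $l_2$-regularized logistic regression with $n$ samples in the unit ball of $\mathbb R^d$ and regularization parameter $1/(nC)$, $C\ge1$. We allow every algorithm that keeps $S$ bits and reads each epoch in stored order, in a fresh random order, or by uniform sampling with replacement. If $d\ge C^2$ and $n\ge S^3C^{16}$, we prove that reaching objective error $1/n$ takes $\Omega(\sqrt{C/\ln n})$ epochs in the worst case. Accelerated SVRG takes $O(\sqrt C\ln^2n)$ epochs and stores a constant number of vectors. Thus, when $d\ge C^2$ and $n$ is a sufficiently large polynomial in $d$, polynomial memory saves at most logarithmic factors. For least squares, in contrast, storing a Hessian reduces the cost to one epoch. Algorithms that freely choose the index of the next sample are not covered.

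*2020 Mathematics Subject Classification.* Primary: 90C60; Secondary: 65K05, 68Q17.

*Key words and phrases.* Binary classification, variance reduction, second-order information, random reshuffling, memory lower bound.

## 1. Introduction

A linear binary classifier is commonly trained on samples $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ by solving

$$
\min_{\mathbf w\in\mathbb R^d}F(\mathbf w)\triangleq\frac1n\sum_{i=1}^n\ell(y_i\mathbf x_i^T\mathbf w)+\frac\lambda2\|\mathbf w\|^2. \tag{1}
$$

The loss $\ell(t)=\ln(1+e^{-t})$ gives logistic regression, and the hinge loss $\ell(t)=\max\{0,1-t\}$ gives the support vector machine (SVM). Throughout, $\|\mathbf x_i\|\le1$, $F_*=\min F$, and

$$
C\triangleq\frac1{n\lambda}
$$

is the usual SVM penalty parameter. For logistic regression, the components $f_i(\mathbf w)=\ell(y_i\mathbf x_i^T\mathbf w)+\frac\lambda2\|\mathbf w\|^2$ have condition number at most $\kappa=1+nC/4$.

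When the data set is much larger than the working memory, a natural unit of cost is the *epoch*, meaning $n$ accesses to the samples. SVRG [14] spends one epoch computing the full gradient at a snapshot $\tilde{\mathbf w}$. It then draws independent uniform indices $i_t$ and iterates

$$
\mathbf w_{t+1}=\mathbf w_t-\eta\big(\nabla f_{i_t}(\mathbf w_t)-\nabla f_{i_t}(\tilde{\mathbf w})+\nabla F(\tilde{\mathbf w})\big). \tag{2}
$$

For $C\ge1$, and up to logarithmic factors, it solves logistic regression in $O(C)$ epochs. Momentum lowers this to $O(\sqrt C)$ [2, 15].

### 1.1. Background of SVRG and of lower bounds

Many authors improve Eq. (2) with curvature information. Tan et al. [24] obtain $\eta$ from the two-point stepsize of Barzilai and Borwein [6], which is a scalar model of the inverse Hessian. The stochastic two-point stepsize gradient (STSG) method of Shao, Xue, Yu and Zheng [23] switches between the long and short two-point stepsizes. Its authors prove linear convergence for sufficiently long inner loops, and compare it with SVRG and a batch SVM solver on binary classification. Other methods spend more memory on quasi-Newton pairs [17], Hessian-corrected gradient estimates [12], or subsampled Newton steps [10].

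The known lower bounds do not say how far this program can go on Eq. (1).

- Woodworth and Srebro [25], following [1], prove that the order $n+\sqrt{n\kappa}$ is optimal up to logarithms for general finite sums accessed through gradient and proximal oracles. Such a bound is false for logistic regression, because the $n$ gradients $\nabla f_i(\mathbf 0)=-y_i\mathbf x_i/2$ determine $F$.
- Arjevani and Shamir treat dual methods for linear predictors [3] and second-order methods [4], under restrictions on the form of the updates. The hard functions in [4] are quadratics, which one full Newton step solves.
- The memory lower bound of [16] concerns nonsmooth functions given by an oracle, with too little memory for a Hessian. Those of [9, 18] concern one pass over the data. The bound of [5] for planar linear programming concerns a fixed order and at most logarithmically many passes.

Space lower bounds are also known for a single random order [8] and for independent uniform queries [22]. SVRG, however, combines exact passes with fresh sampling, and implementations often reshuffle the data in every epoch.

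### 1.2. Motivation and organization

STSG stores a single number as its model of curvature. We ask what the best possible model could achieve if the memory were raised to $d^2$, $d^{10}$, or any other polynomial.

For regularized least squares the gain is complete: one epoch accumulates $\sum_i\mathbf x_i\mathbf x_i^T$ and $\sum_iy_i\mathbf x_i$, which determine the solution. For logistic regression we prove that almost nothing is gained over momentum in the worst case. If $C\ge1$, $d\ge C^2$ and $n\ge S^3C^{16}$, every algorithm with $S$ bits of memory needs $\Omega(\sqrt{C/\ln n})$ epochs to reach error $1/n$. This amounts to $\Omega(\sqrt{n\kappa/\ln n})$ sample accesses. The algorithm sees entire samples, has unlimited computing power, and may mix sweeps, reshuffled epochs and sampling epochs. To our knowledge, no nearly matching lower bound was available for algorithms that can both store a Hessian and sample.

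The main difficulty is that, after many random epochs, different samples have been read in different combinations of time intervals. The data can then no longer be divided among the players of a communication game in the usual way. We show that a small memory cannot distinguish true random epochs from epochs in which large hidden groups of samples always travel together. We then prove a lower bound for every reading schedule with that group structure.

Section 2 defines the model, constructs the hard data sets and proves the lower bound. Section 3 checks that accelerated SVRG nearly attains it in the same model. Section 4 concludes and lists what remains open.

## 2. Lower bound

We write $[m]=\{1,\dots,m\}$. The symbols $\mathrm{Ent}$ and $\mathrm{TV}$ denote Shannon entropy, with natural logarithms, and total variation distance.

**Definition 2.1.** [Learner] Let $S,K\ge1$ be integers. An *$(S,K)$-learner* has a state in $\{0,1\}^S$, initially independent of the data, and runs for $K$ epochs. Before each epoch it selects, on the basis of its state, one of three index sequences:

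- a *sweep* $1,\dots,n$;
- a *reshuffle*, which is a fresh uniformly random permutation of $[n]$;
- a *sampling epoch*, which consists of $n$ fresh independent uniform indices.

The triples $(i,\mathbf x_i,y_i)$ arrive one at a time. Each new state is an arbitrary function of the old state, the triple and the step number. The output $\mathbf w$ is an arbitrary function of the final state. All these choices may also depend on $n,d,\lambda$ and on an unlimited random string, which is independent of the data and of the random index sequences.

**Remark 1.** SVRG, STSG, their accelerated and reshuffled variants, and full or uniformly subsampled Newton and quasi-Newton methods are learners when run in finite precision. For example, one outer iteration of STSG with $2n$ inner steps is one sweep followed by two sampling epochs.

### 2.1. Preparation: Pointer chasing and two inequalities

**Definition 2.2.** [Pointer table] A *pointer table* has *entries* $(j,v)\in[k]\times[m]$ with independent uniform values $p_j(v)\in[m]$. We call $j$ the *layer* of the entry. Let $z_0\in[m]$ be uniform and independent of the table, and put

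$$
z_j=p_j(z_{j-1}),\qquad e_j=(j,z_{j-1})\qquad(1\le j\le k).
$$

Then $z_0,\dots,z_k$ are independent and uniform. We call $e_1,\dots,e_k$ the *path entries*.

**Definition 2.3.** [Protocol] A *schedule* is a fixed sequence $A_1,\dots,A_T$ of sets of entries. The *pattern* of an entry $e$ is $\{t:e\in A_t\}$. A *protocol* with this schedule produces messages $M_1,\dots,M_T$, where $M_t$ is a function of $z_0$, the earlier messages, and the table values on $A_t$.

We use two known inequalities. First, if $\nu$ is a distribution on $[m]$ and $\mathcal L\subseteq[m]$ has at most $\theta m$ elements, then

$$
\nu(\mathcal L)\le\ln m-\mathrm{Ent}(\nu)+2\theta. \tag{3}
$$

Indeed, Jensen's inequality gives $\mathbb E_{v\sim\nu}[\mathbf 1_{\mathcal L}(v)-\ln(m\nu(v))]\le\ln(1+(e-1)\theta)$.

Second, give $[q]^n$ the uniform measure. Let $\mathcal T_\rho$ be the noise operator that keeps each coordinate with probability $\rho$ and resamples it otherwise. The General Hypercontractivity Theorem [21, Chapter 10] states that, for every real function $\phi$ and every $r>2$,

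$$
\|\mathcal T_\rho\phi\|_2\le\|\phi\|_{r/(r-1)}\qquad\text{if }0\le\rho\le(r-1)^{-1/2}q^{-1/2+1/r}. \tag{4}
$$

### 2.2. Hard data sets

The construction and its analysis use the following assumptions.

**Assumption 1.** The parameters satisfy $C\ge1$, $d\ge C^2$ and $n\ge\max\{3,S^3C^{16}\}$.

**Assumption 2.** The loss is the logistic loss or the hinge loss.

Both losses are convex and $1$-Lipschitz, and both satisfy

$$
\max\{0,-t\}\le\ell(t)\le e^{-t},\qquad \ell(t)\le1-t\ \text{ for }t\le0,\qquad \ell'(1/6)\le-0.45. \tag{5}
$$

Set

$$
N=\Big\lfloor\sqrt{\frac{C}{432\ln n}}\Big\rfloor,\quad k=N-1,\quad m=S^3k^{31},\quad R=\sqrt{nC},\quad \tau=\frac{12\ln n}{R}. \tag{6}
$$

Until the proof of Theorem 2.7, we suppose that $k\ge k_0$ for a sufficiently large absolute constant $k_0$. Then $C$ and $n$ are large, and Assumption 1 gives

$$
km+1\le n/2,\qquad R\ge6C,\qquad\tau\le1/2,\qquad(Ck\tau)^2\le2C. \tag{7}
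$$

Fix unit vectors $\mathbf u_{j,v}\in\mathbb R^{d-1}$, for $0\le j\le k$ and $v\in[m]$, whose pairwise inner products are at most

$$
\zeta\triangleq(\ln n)/C
$$

in absolute value. To see that they exist, take independent normalized sign vectors. There are fewer than $n^2/2$ pairs, and by Hoeffding's inequality each pair fails with probability at most $2e^{-(d-1)\zeta^2/2}\le2n^{-2}$.

The objective depends on a sample only through $\mathbf a_i=y_i\mathbf x_i$. We therefore specify these vectors, and the labels may be fixed arbitrarily.

---

**Algorithm 1** Random hard data set

1. Draw a pointer table and its starting point $z_0$.
2. Create one *outlier* $\mathbf a=\frac13(-1,\mathbf u_{0,z_0})$.
3. For every entry $(j,v)$, create the *link* $\mathbf a=\big(\tau,\frac13(\mathbf u_{j,p_j(v)}-\mathbf u_{j-1,v})\big)$.
4. Create $n_0=n-km-1$ copies of $\mathbf a=(1/R,\mathbf 0)$.
5. Store the $n$ samples in uniformly random order.

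---

All these vectors have norm at most one.

**Remark 2.** The samples of step 4 make the first weight large, so that every link initially has a large margin. The outlier then pulls the other weights towards $\mathbf u_{0,z_0}$. This activates the links on the path one after another, while the remaining links have negligible loss. Chains of differences that ignore small inner products come from [25], and the idea of hiding a chain among many components appears in [7].

**Remark 3.** The distribution is invariant under reordering. Shuffling the stored data once before training therefore does not help.

### 2.3. Complexity analysis

The proof rests on three lemmas. The first shows that an accurate classifier nearly identifies the end of the path.

For $\mathbf w=(s,\mathbf b)\in\mathbb R\times\mathbb R^{d-1}$ with $\mathbf b\ne\mathbf 0$, define

$$
\mathcal L(\mathbf w)=\big\{v\in[m]:\mathbf u_{k,v}^T\mathbf b\ge\|\mathbf b\|/\sqrt{2N}\big\}.
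$$

Put $\mathcal L(\mathbf w)=\emptyset$ if $\mathbf b=\mathbf 0$. This definition does not involve the table.

**Lemma 2.4.** *We always have $|\mathcal L(\mathbf w)|\le4N$. For every data set produced by Algorithm 1, $F(\mathbf w)-F_*\le1/n$ implies $z_k\in\mathcal L(\mathbf w)$.*

*Proof.* If the list has $l$ elements, then

$$
\frac{l}{\sqrt{2N}}\le\Big\|\sum_{v\in\mathcal L(\mathbf w)}\mathbf u_{k,v}\Big\|\le\sqrt{l+l^2\zeta}.
$$

Since $\zeta\le1/(4N)$, this gives $l\le4N$.

For the second claim, let

$$
P(\mathbf w)=F(\mathbf w)/\lambda=\tfrac12\|\mathbf w\|^2+C\sum_i\ell(\mathbf a_i^T\mathbf w).
$$

The hypothesis becomes $P(\mathbf w)\le\min P+C$. Write $\beta_j=\mathbf u_{j,z_j}^T\mathbf b$, and let $s_*$ minimize the $1$-strongly convex function

$$
\psi(s)=\tfrac12s^2+Cn_0\,\ell(s/R)+Cs/3.
$$

We have $R/2\le Cn_0/R\le R$. Hence $\psi$ increases on $[R,\infty)$, while Eqs. (5) and (7) give $\psi'(R/6)\le R/6-0.225R+R/18<0$. It follows that

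$$
C\le R/6\le s_*\le R,\qquad2\ln n\le\tau s_*\le12\ln n.
$$

*An upper bound on $\min P$.* Put $\sigma=C/(3N)$, $\hat{\mathbf b}=\sigma\sum_{j=0}^k\mathbf u_{j,z_j}$ and $\hat{\mathbf w}=(s_*,\hat{\mathbf b})$. For all $j$ and $v$,

$$
\big|\mathbf u_{j,v}^T\hat{\mathbf b}-\sigma\mathbf 1_{\{v=z_j\}}\big|\le N\sigma\zeta=\tfrac13\ln n. \tag{8}
$$

If $v=z_{j-1}$, then $p_j(v)=z_j$. Every link therefore has margin $\mathbf a^T\hat{\mathbf w}\ge2\ln n-\frac29\ln n\ge\ln n$, and the losses of all links sum to at most $1$.

The margin of the outlier is nonpositive, so its loss is at most $1+(s_*-\sigma+\frac13\ln n)/3$. Eq. (8) also gives $\|\hat{\mathbf b}\|^2\le\frac C3(\sigma+\frac13\ln n)$. Adding these bounds,

$$
\min P\le\psi(s_*)+C\Big(-\frac\sigma6+\frac{\ln n}6+2\Big). \tag{9}
$$

*A lower bound on $P(\mathbf w)$.* Apply $\ell(t)\ge-t$ to the outlier and the $k$ path links, and $\ell\ge0$ to the other links. The terms $\beta_j$ telescope, leaving

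$$
P(\mathbf w)\ge\psi(s)-Ck\tau s+\tfrac12\|\mathbf b\|^2-C\beta_k/3.
$$

By strong convexity and Eq. (7),

$$
\psi(s)-Ck\tau s\ge\psi(s_*)-Ck\tau s_*-\tfrac12(Ck\tau)^2\ge\psi(s_*)-12Ck\ln n-C.
$$

Combining these two inequalities with Eq. (9) and the hypothesis, we obtain

$$
\frac{\beta_k}3\ge\frac{\|\mathbf b\|^2}{2C}+\frac\sigma6-\Big(12k\ln n+\frac{\ln n}6+4\Big).
$$

The bracket is at most $12N\ln n$, which is at most $\sigma/12$ by Eq. (6). The arithmetic–geometric mean inequality now yields

$$
\beta_k\ge\frac{3\|\mathbf b\|^2}{2C}+\frac{C}{12N}\ge\frac{\|\mathbf b\|}{\sqrt{2N}}.
$$

The middle expression is positive, so $\mathbf b\ne\mathbf 0$ and $z_k\in\mathcal L(\mathbf w)$. $\square$

The second lemma adapts the round-by-round analysis of pointer chasing due to Nisan and Wigderson [19]. Here the sets $A_t$ may overlap, and we use a different pair of players at each layer.

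**Lemma 2.5.** *Let $\theta\in(0,1)$ and $\epsilon>0$. Consider a protocol with $T$ messages of $S$ bits each. Suppose that*

1. *every $A_t$ contains at most $\epsilon m$ entries of each layer, and $\epsilon T\le k/8$;*
2. *the entries have at most $\Gamma$ distinct patterns, and $m\ge\Gamma\big(TS+\ln(1/\theta)\big)\theta^{-3}$.*

*If $\mathcal L$ is a set of at most $l$ values determined by $z_0$ and the messages, then*

$$
\Pr(z_k\in\mathcal L)\le e^{-k/8}+k(5\theta+T\epsilon^2)+\frac l{\theta m}.
$$

*Proof.* Put $t_0=0$ and $t_j=\min\{t>t_{j-1}:e_j\in A_t\}$, with $\min\emptyset=\infty$. Thus $t_j$ is determined by $z_0,\dots,z_{j-1}$.

Call step $j$ *quick* if $t_j<\infty$ and $t_j-t_{j-1}\le1/(2\epsilon)$. Given $z_0,\dots,z_{j-2}$, the entry $e_j$ is uniform in its layer, so step $j$ is quick with probability at most $1/2$. If $t_k<\infty$, at most $2\epsilon T\le k/4$ steps are not quick. The Azuma–Hoeffding inequality gives

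$$
\Pr(t_k<\infty)\le e^{-k/8}. \tag{10}
$$

Call the set of entries with a given layer and a given pattern a *block*. Each $A_t$ either contains a block or misses it. Let $B_j$ be the block of $e_j$, and define

$$
W_j=\big(z_0,\ \text{all table values outside }B_j,\ (M_t)_{t<t_j}\big),
$$

$$
\mathcal L_j=\{v:\Pr(z_j=v\mid W_j)>1/(\theta m)\},\qquad G_j=\{z_j\notin\mathcal L_j\}.
$$

Then $|\mathcal L_j|\le\theta m$. Moreover, any set $\mathcal V$ that is determined by $W_j$ and has at most $l'$ elements satisfies

$$
\Pr(G_j,\ z_j\in\mathcal V)\le l'/(\theta m). \tag{11}
$$

No message before time $t_1$ depends on the values in $B_1$. Hence $z_1$ is uniform given $W_1$, and $G_1$ always holds. We claim that

$$
\Pr(G_j\setminus G_{j+1})\le5\theta+T\epsilon^2\qquad(1\le j<k). \tag{12}
$$

*Step 1: two players.* Let $U$ be the set of entries of layer $j+1$ whose patterns are disjoint from that of $e_j$. It is a union of blocks. Since $e_j$ and $e_{j+1}$ are independent and uniform in their layers,

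$$
\Pr(e_{j+1}\notin U)\le\sum_t\Pr(e_j\in A_t,\ e_{j+1}\in A_t)\le T\epsilon^2.
$$

Let $X$ and $Y$ be the table values on $B_j$ and $U$, respectively. Let $Z$ consist of $z_0$ and all other table values, and put $\Pi=(M_t)_{t<t_j}$.

The objects $B_j$, $U$ and $t_j$ depend only on $z_0$ and the layers before $j$. Given $Z$, they are therefore fixed, and $X,Y$ are independent and uniform. No $A_t$ meets both $B_j$ and $U$, so prescribing the messages imposes conditions on $X$ alone and conditions on $Y$ alone. Consequently, given $(Z,\Pi)$, the pair $(X,Y)$ is uniform on a product set $\mathcal X\times\mathcal Y$.

Call $(Z,\Pi)$ *rare* if the observed $\Pi$ has conditional probability less than $\theta2^{-TS}$ given $Z$. This happens with probability at most $\theta$. Otherwise,

$$
|U|\ln m-\ln|\mathcal Y|\le\Delta\triangleq TS+\ln(1/\theta).
$$

*Step 2: few entries are exposed.* Fix a value of $(Z,\Pi)$ that is not rare, and compute entropies with $Y$ uniform on $\mathcal Y$. For an entry $e$ in a block $B\subseteq U$, set

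$$
D(e)=\ln m-\mathrm{Ent}(Y_e\mid Y_{U\setminus B})\ge0.
$$

Subadditivity and the chain rule give

$$
\sum_{e\in B}D(e)\le|B|\ln m-\mathrm{Ent}(Y_B\mid Y_{U\setminus B})\le|U|\ln m-\mathrm{Ent}(Y)\le\Delta.
$$

Call $e$ *exposed* if $D(e)>\theta$, and call no entry exposed when $(Z,\Pi)$ is rare. There are at most $\Gamma$ blocks in $U$, and hence at most $\Gamma\Delta/\theta\le\theta^2m$ exposed entries. They are determined by $(Z,\Pi)$, which is a function of $W_j$. By Eq. (11),

$$
\Pr(G_j,\ e_{j+1}\text{ is exposed})\le\theta.
$$

*Step 3: the next pointer stays hidden.* Condition on $(Z,\Pi,X)$. Suppose that $(Z,\Pi)$ is not rare and that $e_{j+1}$ lies in $U$ and is not exposed. Now $e_{j+1}$, $B_{j+1}$ and $t_{j+1}$ are fixed, while $Y$ is still uniform on $\mathcal Y$.

No $A_t$ with $t_j\le t<t_{j+1}$ meets $B_{j+1}$. For $t=t_j$ this follows from $B_{j+1}\subseteq U$, and for later $t$ from the definition of $t_{j+1}$. The corresponding messages can thus be computed without the values in $B_{j+1}$. Under our conditioning, $W_{j+1}$ and $\mathcal L_{j+1}$ are therefore functions of $Y_{U\setminus B_{j+1}}$.

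Apply Eq. (3) to the law of $z_{j+1}=Y_{e_{j+1}}$ given $Y_{U\setminus B_{j+1}}$, and average. This shows that $G_{j+1}$ fails with conditional probability at most $D(e_{j+1})+2\theta\le3\theta$. Adding the probabilities from the three steps proves Eq. (12).

Finally, if $t_k=\infty$, then $\mathcal L$ is determined by $W_k$. Apply Eq. (11) with $\mathcal V=\mathcal L$ in that case and $\mathcal V=\emptyset$ otherwise. Together with Eqs. (10) and (12), this proves the lemma. $\square$

Fresh random epochs produce far too many patterns for Lemma 2.5. The third lemma removes this obstacle. Its use of hypercontractivity against a short message is inspired by the hidden matching analysis of [11].

Call a map $g:[H]\to[q]$ *balanced* if it takes every value exactly $H/q$ times.

**Lemma 2.6.** *Let $q\ge2$ and $\alpha\in(0,1)$, and let $H$ be a multiple of $q$ with*

$$
H\ge50\,q^5\big(S+\ln(1/\alpha)\big)^2\alpha^{-4}.
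$$

*Let $h:[n]\to[H]$ be a uniform map, $g:[H]\to[q]$ an independent uniform balanced map, and $\xi$ a uniform element of $[q]^n$. Then every function $\Phi:[q]^n\to\{0,1\}^S$ satisfies*

$$
\mathbb E_h\,\mathrm{TV}\Big(\mathrm{law}\big(\Phi(g\circ h)\mid h\big),\ \mathrm{law}\big(\Phi(\xi)\big)\Big)\le2\alpha.
$$

*Proof.* Let $E\subseteq[q]^n$ have measure $\mu\ge\alpha2^{-S}$, and put $\mu_h=\Pr_g(g\circ h\in E)$. For every fixed balanced $g$, the array $g\circ h$ is uniform on $[q]^n$. Hence $\mathbb E\mu_h=\mu$. With $g'$ an independent copy of $g$,

$$
\mathbb E\mu_h^2=\mathbb E_{g,g'}\Pr_h(g\circ h\in E,\ g'\circ h\in E).
$$

Fix $g$ and $g'$. The pairs $(g(h(i)),g'(h(i)))$ are independent over $i$, with a common law $\pi$ whose marginals are uniform. Put

$$
\delta=\max_{a,b}\big(1-q^2\pi(a,b)\big)\in[0,1].
$$

Then $\pi$ is a mixture of the uniform law on $[q]^2$, with weight $1-\delta$, and another law with uniform marginals. Let $J\subseteq[n]$ be the random set of coordinates drawn from the second law, and let $\phi_J(\xi_J)=\Pr(\xi\in E\mid\xi_J)$. Outside $J$ the two arrays are independent and uniform. By the Cauchy–Schwarz inequality for each $J$,

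$$
\Pr_h(g\circ h\in E,\ g'\circ h\in E)\le\mathbb E_J\|\phi_J\|_2^2=\|\mathcal T_{\sqrt\delta}\mathbf 1_E\|_2^2\le\mu^{2-2q\delta}. \tag{13}
$$

For $0<2q\delta<1$, the last step is Eq. (4) with $r=1/(q\delta)$. For $\delta=0$ it is an equality. For $2q\delta\ge1$ it follows from $\|\mathcal T_{\sqrt\delta}\mathbf 1_E\|_2^2\le\mu$.

Now let $g,g'$ be random. Each $H\pi(a,b)$ is hypergeometric with mean $H/q^2$. The Chernoff bound remains valid for sampling without replacement [13], so

$$
\Pr(\delta>x)\le q^2e^{-x^2H/(2q^2)}.
$$

A probability is at most its $q$-th root, and $q^{2/q}\le3$. Therefore $\Pr(\delta>x)\le3e^{-x^2/(2V)}$, where $V=q^3/H$.

Put $\Lambda=2q(S+\ln(1/\alpha))$. Then $\Lambda\ge2q\ln(1/\mu)$ and $\Lambda^2V\le0.08\alpha^4$. By Eq. (13),

$$
\frac{\mathrm{Var}(\mu_h)}{\mu^2}\le\mathbb Ee^{\Lambda\delta}-1\le3\Lambda\int_0^\infty e^{\Lambda x-x^2/(2V)}dx\le3\Lambda\sqrt{2\pi V}\,e^{\Lambda^2V/2}\le4\alpha^2.
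$$

Thus $\mathbb E|\mu_h-\mu|\le2\alpha\mu$.

Apply this to the level sets of $\Phi$. Those of measure at least $\alpha2^{-S}$ contribute at most $\alpha$ to the expected total variation distance. The others have total measure at most $\alpha$, and so contribute at most $\alpha$ as well. $\square$

We now combine Lemmas 2.5 and 2.6. The randomness of the epochs is replaced one stage at a time, as in the analysis of pseudorandom generators for bounded space [20].

**Corollary 1.** *Let $K\le k/64$, and let $\mathbf w$ be the output of an $(S,K)$-learner on the data set of Algorithm 1. Then $\Pr(z_k\in\mathcal L(\mathbf w))\le1/4$.*

*Proof.* It suffices to prove the bound for each fixed value of the learner's random string. Number the samples by $[n]$ in their order of creation, before step 5 of Algorithm 1. The link of an entry depends only on the value of that entry, and all other samples depend only on $z_0$. Put

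$$
q=4k^2,\qquad T=4qK\le k^3/4,\qquad\alpha=\frac1{25k^3},\qquad\theta=\frac1{100k}.
$$

Below, $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly in the other parameters.

*Step 1: describing epochs by colorings.* A coloring is an array in $[q]^n$ that assigns a color to every sample. We generate the three kinds of epoch as follows.

- Obtain the stored order by drawing a uniform coloring $\xi_0$ and sorting by color, with ties broken by an independent uniform permutation. Every sweep then consists of $q$ *slots*, each reading one color class of $\xi_0$.
- Generate each reshuffle in the same way from a fresh coloring. It also consists of $q$ slots.
- Divide each sampling epoch into $2q$ slots of at most $\lceil n/(2q)\rceil$ draws. For a slot with $r$ draws, take a fresh coloring and let $A$ be its first color class. Draw $r$ independent uniform auxiliary indices, and replace their distinct values through a uniform injection into $A$. If $|A|<r$, skip the slot.

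In the last construction, conditional on $|A|\ge r$, the injection is by symmetry a uniform injection into $[n]$. The draws are then exactly independent and uniform. By the Chernoff bound, the probability of any skip is at most $Te^{-n/(8q)}=o(1)$. The tie-breaking and the injections can all be generated from auxiliary uniform permutations independent of the colorings.

Give every epoch all $4q$ slots. The slots belonging to the two unselected kinds leave the state unchanged, and two extra state bits record the selection. The resulting process has $T$ slots, uses at most $T$ fresh colorings, and has a state of $S+2$ bits.

*Step 2: reducing the number of patterns.* Let $H$ be the least multiple of $q$ allowed by Lemma 2.6 with $S+2$ in place of $S$. Then

$$
H=O(S^2k^{22}\ln^2k).
$$

Modify the process by replacing the $s$-th fresh coloring with $g_s\circ h$. Here the $g_s$ are independent uniform balanced maps, and one uniform map $h$ is shared by all stages. The coloring $\xi_0$ is unchanged.

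Condition on the table, $z_0$, $\xi_0$ and all auxiliary randomness. For fixed $h$, both the original and the modified process are Markov chains on the states, with one random transition per fresh coloring. Couple them until they first disagree. The distance between their final laws is then at most the sum over stages of the distance between the two transition laws, averaged over the state of the *original* chain.

The law of that state does not depend on $h$. For each value of the state, the next state is a function of the fresh coloring alone. Averaging over $h$ and applying Lemma 2.6, we find that the modification changes $\Pr(z_k\in\mathcal L(\mathbf w))$ by at most $2\alpha T\le1/50$.

*Step 3: applying Lemma 2.5.* In the modified process, let $A_t$ be the set of entries whose links lie in the color class used by slot $t$. Each coloring is individually uniform. Hence, except with probability $Tk\,e^{-m/(3q)}=o(1)$, every $A_t$ contains at most $\epsilon m$ entries of each layer, where $\epsilon=2/q$.

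Fix all randomness other than the table and $z_0$, in such a way that this property holds. The table and $z_0$ keep their original law. The states after the slots form a protocol with schedule $A_1,\dots,A_T$ and messages of $S+2$ bits.

The pattern of an entry is determined by the values of $\xi_0$ and $h$ at its link. We may therefore take $\Gamma=qH$. Both hypotheses of Lemma 2.5 hold for $k\ge k_0$, because $\epsilon T=8K\le k/8$ and

$$
\Gamma\big(T(S+2)+\ln(1/\theta)\big)\theta^{-3}=O(S^3k^{30}\ln^2k)\le m.
$$

Moreover, $5k\theta=1/20$, $kT\epsilon^2\le1/16$, and $|\mathcal L(\mathbf w)|\le4N$. Collecting the errors from all three steps gives

$$
\Pr(z_k\in\mathcal L(\mathbf w))\le\frac1{20}+\frac1{16}+\frac1{50}+o(1)\le\frac14.\qquad\square
$$

We can now prove the main result.

**Theorem 2.7.** *There is an absolute constant $c>0$ with the following property. Under Assumptions 1 and 2, suppose that an $(S,K)$-learner returns $\mathbf w$ with $F(\mathbf w)-F_*\le1/n$ with probability greater than $1/4$ on every data set of $n$ samples in the unit ball of $\mathbb R^d$. Then*

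$$
K\ge c\sqrt{\frac C{\ln n}}.
$$

*The same holds if the data are stored in uniformly random order and the success probability is also taken over that order.*

*Proof.* By Eq. (6), $k\ge\sqrt{C/(432\ln n)}-2$. Choose $c$ so small that $1\le K<c\sqrt{C/\ln n}$ forces both $k\ge k_0$ and $K\le k/64$.

Suppose that $K$ is in this range, and run the learner on the data set of Algorithm 1. By Lemma 2.4, success implies $z_k\in\mathcal L(\mathbf w)$. By Corollary 1, this event has probability at most $1/4$, which contradicts the hypothesis. Since Algorithm 1 already stores the data in uniformly random order, the last assertion follows too. $\square$

**Remark 4.** Multiplying all features by $t\in(0,1]$ turns an instance with parameter $C$ into an equivalent instance with parameter $C/t^2$. So without Assumption 1, for $n\ge3$, the theorem still holds with $C$ in the bound replaced by $\min\{C,\ d^{1/2},\ (n/S^3)^{1/16}\}$.

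## 3. Comparison with accelerated SVRG

The following upper bound is the known rate of SVRG [14] with Catalyst acceleration [15]. We only verify that it survives the finite memory of Definition 2.1.

**Proposition 3.1.** *Let $\ell$ be the logistic loss, let $n$ be sufficiently large, and let $1\le C\le n$. There is a learner with $S=O(d\ln(nd))$ and $K=O(\sqrt C\ln^2n)$ that reaches error $1/n$ with probability at least $2/3$ on every data set.*

*Proof.* Put $\gamma=(1+C)^{-1/2}$, $\Delta_0=F(\mathbf 0)-F_*\le1$ and $\mathbf w^{0}=\mathbf v^{0}=\mathbf 0$. At outer step $j$, Catalyst computes an approximate minimizer $\mathbf w^j$ of

$$
Q_j(\mathbf w)=F(\mathbf w)+\frac1{2n}\|\mathbf w-\mathbf v^{j-1}\|^2,
$$

and sets $\mathbf v^j=\mathbf w^j+\frac{1-\gamma}{1+\gamma}(\mathbf w^j-\mathbf w^{j-1})$. By [15, Theorem 3.1], if $Q_i(\mathbf w^i)-\min Q_i\le\frac29\Delta_0(1-\gamma/2)^i$ for all $i\le j$, then

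$$
F(\mathbf w^j)-F_*\le32(1+C)(1-\gamma/2)^{j+1}\Delta_0. \tag{14}
$$

Let $J=O(\sqrt C\ln n)$ be the least integer with $(1-\gamma/2)^J\le n^{-4}$, and suppose first that $\Delta_0\ge1/(2n)$. Then inner accuracy $n^{-6}$ suffices for all $j\le J$, and gives $F(\mathbf w^J)-F_*\le1/(2n)$. As long as this accuracy is met, Eq. (14) and $\lambda\ge n^{-2}$ give $\|\mathbf w^j\|\le n^2$. The next minimizer then has norm at most $\|\mathbf v^j\|+n\le4n^2$.

Fix a subproblem $Q$, with minimizer $\mathbf w_Q$ and minimum $Q_*$. It is $(1/n)$-strongly convex, with convex $1$-smooth components. Run SVRG from $\mathbf 0$ with $\eta=1/10$ and $50n$ inner steps, choosing the next snapshot uniformly among the first $50n$ iterates. The one-step inequality in the proof of [14, Theorem 1] reads

$$
\mathbb E\|\mathbf w_{t+1}-\mathbf w_Q\|^2\le\|\mathbf w_t-\mathbf w_Q\|^2-0.16\big(Q(\mathbf w_t)-Q_*\big)+0.04\big(Q(\tilde{\mathbf w})-Q_*\big).
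$$

Clip every iterate to $[-4n^2,4n^2]^d$, which does not increase its distance to $\mathbf w_Q$. Round the iterates and the partial sums of the full gradient to $O(\ln(nd))$ bits per coordinate. All vectors involved are polynomially bounded in $n$ and $d$, so this precision can be chosen to add at most $n^{-10}$ to the right-hand side.

Summing over $t$ and using $\|\tilde{\mathbf w}-\mathbf w_Q\|^2\le2n(Q(\tilde{\mathbf w})-Q_*)$, we get

$$
\mathbb E\big[Q(\tilde{\mathbf w}_{\rm new})-Q_*\big]\le\tfrac12\big(Q(\tilde{\mathbf w})-Q_*\big)+7n^{-10}.
$$

The initial gap is at most $8n^4$. Hence $O(\ln n)$ rounds of $51$ epochs reduce its expectation to $n^{-8}$. By Markov's inequality, all $J$ subproblems reach accuracy $n^{-6}$ except with probability $Jn^{-2}\le1/3$.

A last sweep evaluates $F(\mathbf w^J)$ to within $1/(2n)$, and the learner returns whichever of $\mathbf w^J$ and $\mathbf 0$ appears better. This also covers the case $\Delta_0<1/(2n)$. Only a constant number of rounded vectors are stored at any time. $\square$

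**Corollary 2.** *Fix $a\ge2$ and allow $S=\lceil(d\ln n)^a\rceil$ bits of memory. Suppose that $1\le C\le\sqrt d$, that $n\ge d^{3a+9}$, and that $n$ is sufficiently large in terms of $a$. Let $K_*$ be the least number of epochs in which a learner solves every logistic regression instance to error $1/n$ with probability at least $2/3$. Then, for absolute constants $c,c'>0$,*

$$
c\sqrt{C/\ln n}\ \le\ K_*\ \le\ c'\sqrt C\ln^2n.
$$

*The upper bound is attained by accelerated SVRG.*

*Proof.* For large $n$ we have $S^3C^{16}\le8d^{3a+8}(\ln n)^{3a}\le n$, so Theorem 2.7 applies. Also, $S$ exceeds the memory used in Proposition 3.1. $\square$

## 4. Conclusions

In the large-sample regime of Corollary 2, the worst-case epoch complexity of regularized logistic regression is $(n\lambda)^{-1/2}$ up to logarithmic factors, for any mixture of sweeps, reshuffles and uniform sampling. In this regime, no stepsize rule, quasi-Newton matrix, Hessian sketch or other summary of polynomial size improves the exponent that SVRG already reaches with momentum. This separates logistic regression from least squares, for which quadratic memory reduces the cost to one epoch. The lower bound also holds for the hinge loss, although we claim no matching upper bound there.

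The result is a worst-case statement, and is compatible with gains from curvature on benign data or near the solution. The exponent $16$ in Assumption 1 has not been optimized. Our proof needs $S\le n^{1/3}$, so it says nothing about methods that store one number per sample. Extending it to nearly linear memory, or to algorithms that choose their own sample indices, remains open.
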